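# A short proof of the convergence rate for empirical Wasserstein-Fréchet integrals of conditional distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Wasserstein-Fréchet integral of the conditional distributions of a scalar response $Y$ given a predictor $X$ is obtained by averaging conditional quantile functions. For scatterplot data on the unit square with positive and continuously differentiable densities, Gajardo, Müller and Zhou (2025) proved that their double-kernel estimator, with bandwidths $n^{-1/3}$ in $x$ and $h_1$ in $y$, has squared 2-Wasserstein error $O_p(h_1^2+n^{-2/3})$. We give a short, self-contained proof that never divides by a kernel estimate and needs no uniform convergence. It yields a finite-sample bound in expectation whenever the joint density is Lipschitz and the conditional densities are bounded away from zero, with no lower bound on the density of $X$. Under the original assumptions, the method also recovers their rates for unbounded responses, in a truncated distance, and for samples drawn from conditional densities.

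**MSC2020 subject classifications:** Primary 62G05; secondary 62G20.

**Keywords and phrases:** barycenter, conditional quantile, kernel smoothing, ratio estimator, Wasserstein metric.

## 1. Introduction and preliminaries

Averages of probability distributions are commonly defined as Fréchet means (Fréchet, 1948) in the Wasserstein metric (Agueh and Carlier, 2011; Bigot and Klein, 2018). When the distributions are indexed by a continuous variable, the mean becomes a Fréchet integral (Petersen and Müller, 2016a). Gajardo, Müller and Zhou (2025), henceforth GMZ, applied this notion to the conditional distributions of $Y$ given $X$. Their main result, Theorem 3.1 of that paper, gives the rate at which the integral is recovered from independent pairs $(X_i,Y_i)$.

The estimator is built from ratios of kernel averages. The proof in GMZ, which is the only one we know of, divides by the random denominators. It therefore requires an event on which a kernel density estimate stays away from zero at all predictor levels simultaneously. This event comes from a uniform convergence result of Petersen and Müller (2016b), and an $L^2$ rate for the normalized density estimate is imported from the same source.

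Our observation is that the division is unnecessary. Suppose that a distribution function $F=H/f$ is estimated by $\hat F=\hat H/\hat g$. Then

$$
f\,(\hat F-F)=(\hat H-H)-\hat F\,(\hat g-f). \tag{1}
$$

As $0\le\hat F\le1$, the right side is bounded by the errors of two plain sample means, however small $\hat g$ may be. The price is the factor $f$ on the left. In the present problem $f$ is the density of $X$, and the Wasserstein-Fréchet integral already carries exactly this weight. The theorem thus reduces to one bias-variance calculation and an elementary comparison of quantile and distribution functions, both proved below.

The individual ingredients have precedents. We follow GMZ in separating the errors due to the conditional quantiles and to the density of $X$, and Lemma A.1 is a version of their Lemma A.1 with a shorter proof. Expansions like (1) are familiar for ratio estimators; see Doukhan and Lang (2009). Lemma A.2 is a localized form of known bounds (Jourdain, 2012, Proposition 1.4; Peyre, 2018, Corollary 3), and GMZ obtain a similar inequality by substitution, following Petersen and Müller (2019). Its proof adapts the classical exchange of integrals for the 1-Wasserstein distance, which also underlies Lemma 2.1 of Jourdain (2012). For other estimators of conditional distributions, it is known that weighting the loss by the law of $X$ can make a lower bound on its density unnecessary (Dombry, Modeste and Pic, 2023; Park, Moon and Kim, 2026).

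Section 2 recalls the target, Section 3 presents the estimators and results, and Section 4 is a brief discussion. Proofs are in the Appendix, where Section A.2 contains the whole proof of the main theorem.

Notation: We write $f$ for the density of $X$ and $f_{Y,X}=f\,f_{Y|X}$ for the joint density. The conditional distribution and quantile functions are $F(y,x)$ and $Q(t,x)$, and $H(y,x)=f(x)F(y,x)$. Quantile functions are left-continuous inverses, and $\|\cdot\|_p$ is the $L^p$ norm for Lebesgue measure. The 2-Wasserstein distance $d_{\mathcal W}$ between two distributions on the line equals the $L^2(0,1)$ distance between their quantile functions (Villani, 2003, Theorem 2.18).

## 2. The population Wasserstein-Fréchet integral

Let $\nu(x)$ be the distribution of $Y$ given $X=x$, with $Y\in\mathcal Y$ and $X\in\mathcal X$. The Wasserstein-Fréchet integral $\nu^*$ minimizes $\omega\mapsto E\,d_{\mathcal W}^2(\nu(X),\omega)$. It has the following well-known form (Bigot and Klein, 2018).

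**Proposition 1.** *If $\mathcal Y=[0,1]$, the minimizer is unique and has quantile function*

$$
Q^*(t)=\int_{\mathcal X}Q(t,x)f(x)\,dx,\qquad t\in(0,1). \tag{2}
$$

For $\mathcal Y=\mathbb R$ we take (2) as the definition of the target.

## 3. Empirical Wasserstein-Fréchet integrals

### 3.1. Preliminaries

Let $\mathcal K$ be the class of continuous symmetric densities with support $[-1,1]$. As in GMZ, bandwidths $h,h_1$ always lie in $(0,1/2)$. For $\kappa_1,\kappa_2\in\mathcal K$ and arguments in $[0,1]$, the boundary-corrected kernels are

$$
K(x,u)=\frac{w(x,h)}{h}\,\kappa_2\Big(\frac{u-x}{h}\Big),\qquad
L(y,v)=\frac{w_1(y,h_1)}{h_1}\,\kappa_1\Big(\frac{v-y}{h_1}\Big).
$$

The weights $w,w_1$ are those that make $K(x,\cdot)$ and $L(y,\cdot)$ probability densities on $[0,1]$. At least half of each kernel window lies in $[0,1]$, so both weights are in $[1,2]$. Consequently,

$$
K(x,u)\le \frac{2\|\kappa_2\|_\infty}{h},\qquad \int_0^1L(s,v)\,ds\le2. \tag{3}
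$$

Given i.i.d. pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ in $[0,1]^2$, form the sample means

$$
f_0(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad
N(y,x)=\frac1n\sum_{i=1}^nK(x,X_i)\int_0^yL(s,Y_i)\,ds.
$$

The estimators of GMZ are then

$$
\hat f(x)=\frac{f_0(x)}{\int_0^1f_0},\qquad
\hat F(y,x)=\frac{N(y,x)}{N(1,x)},\qquad
\hat Q^*(t)=\int_0^1\hat Q(t,x)\hat f(x)\,dx, \tag{4}
$$

where $\hat Q(\cdot,x)$ is the quantile function of $\hat F(\cdot,x)$. The measure with quantile function $\hat Q^*$ is denoted by $\hat\nu^*$.

In the display for $\hat f$ in GMZ, the denominator is understood to be summed over $i$, so that $\hat f$ integrates to one as stated there. One always has $\int_0^1 f_0\ge1/2$. Where $N(1,x)=0$, let $\hat F(\cdot,x)$ be any fixed distribution function on $[0,1]$. The relation $N(y,x)=\hat F(y,x)N(1,x)$ then holds everywhere.

### 3.2. Estimation from scatterplot data

The assumptions of GMZ are as follows.

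- **(S1)** $f_{Y|X}$ is positive and continuously differentiable on $\mathcal Y\times\mathcal X$.
- **(S2)** $f$ is continuously differentiable and $\inf_{\mathcal X} f\ge M>0$.

On the unit square, compactness shows that they imply the weaker condition

- **(A)** There are $c>0$ and $\Lambda<\infty$ such that $f_{Y|X}\ge c$ and $|f_{Y,X}(y,x)-f_{Y,X}(v,u)|\le\Lambda(|y-v|+|x-u|)$ for all $x,y,u,v\in[0,1]$.

**Theorem 3.1.** *Let $\mathcal X=\mathcal Y=[0,1]$ and $\kappa_1,\kappa_2\in\mathcal K$, and assume (A). For all $n\ge1$ and $h,h_1\in(0,1/2)$,*

$$
E\,d_{\mathcal W}^2(\hat\nu^*,\nu^*)\le8\Big(1+\frac1c\Big)\varepsilon^2,\qquad
\varepsilon^2=\Lambda^2(h+h_1)^2+\frac{8\|\kappa_2\|_\infty\|f\|_\infty}{nh}.
$$

*In particular, if (S1) and (S2) hold and $h=n^{-1/3}$, then $d_{\mathcal W}^2(\hat\nu^*,\nu^*)=O_p(h_1^2+n^{-2/3})$.*

The last sentence is Theorem 3.1 of GMZ.

For $\mathcal Y=\mathbb R$, no boundary correction in $y$ is made. One takes $w_1=1$, integrates from $-\infty$ in the definition of $N$, and sets $\hat F=N/f_0$, with any fixed distribution function where $f_0=0$. The loss is $d^2_{\mathcal W_\delta}(\hat\nu^*,\nu^*)=\int_\delta^{1-\delta}(\hat Q^*-Q^*)^2dt$. With $F_{Y,X}$ the joint distribution function, we use two further conditions of GMZ, the second in a weakened form.

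- **(S2')** $\partial^2F_{Y,X}/\partial x^2$ and $f_{Y|X}$ are bounded.
- **(K1')** $\kappa_1$ is a symmetric density on $\mathbb R$ with a finite first absolute moment.

**Theorem 3.2.** *Let $\mathcal X=[0,1]$, $\mathcal Y=\mathbb R$ and $\kappa_2\in\mathcal K$, and assume (S1), (S2), (S2') and (K1'). For $h=n^{-1/3}$, any sequence $h_1\in(0,1/2)$ and any fixed $\delta\in(0,1/2)$,*

$$
d^2_{\mathcal W_\delta}(\hat\nu^*,\nu^*)=O_p(h_1^2+n^{-2/3}).
$$

This is Theorem 3.2 of GMZ, without their polynomial lower bound on $h_1$.

### 3.3. Estimation from samples of the conditional densities

Now let $X_1,\dots,X_n$ be i.i.d. in $[0,1]^p$. Given these, suppose that $Y_{i1},\dots,Y_{in_i}$ are i.i.d. with density $f_i=f_{Y|X}(\cdot,X_i)$ on $[0,1]$. Put

$$
N_i(y)=\frac1{n_i}\sum_{j=1}^{n_i}\int_0^yL(s,Y_{ij})\,ds,\qquad \hat F_i(y)=\frac{N_i(y)}{N_i(1)}.
$$

In this setting $\hat Q^*=n^{-1}\sum_i\hat Q_i$, where $\hat Q_i$ is the quantile function of $\hat F_i$.

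**Theorem 3.3.** *Suppose that $\kappa_1\in\mathcal K$ and that, for every $x$, the density $f_{Y|X}(\cdot,x)$ is $\Lambda$-Lipschitz and at least $c>0$ on $[0,1]$. If all $n_i\ge m$ and $h_1\in(0,1/2)$, then*

$$
E\,d_{\mathcal W}^2(\hat\nu^*,\nu^*)\le\frac1{2n}+\frac8c\Big(9\Lambda^2h_1^4+\frac4m\Big).
$$

Condition (S1) implies the assumption on the densities. For $mh_1^4=O(1)$ one therefore obtains the rate $O_p(n^{-1}+m^{-1})$ in Theorem 3.4 of GMZ, without second derivatives. Upper and lower risk bounds for this sampling scheme appear in Bigot et al. (2018), and minimax rates, attained by a different estimator, in Bourarach, Heck and Patilea (2026).

## 4. Discussion

The proof of Theorem 3.1 involves only first and second moments at a single point $(y,x)$. Uniform consistency, the restriction to an event of high probability, Taylor expansions and external results on density estimation all drop out. This is also why the bound holds at every sample size and allows $f$ to vanish.

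For unbounded responses we still use the lower bound on $f$, together with one uniform estimate, to confine the estimated quantiles to a bounded interval. We make no claim that the rates are optimal, and we do not treat the sup-norm results on transport maps and ranks in Section 4 of GMZ.

## Appendix A: Proofs of theorems and auxiliary results

### A.1. Proof of Proposition 1

The function $Q^*$ takes values in $[0,1]$, is non-decreasing, and is left-continuous by dominated convergence. It is therefore a quantile function. For any quantile function $q$,

$$
E\|Q(\cdot,X)-q\|_2^2=E\|Q(\cdot,X)-Q^*\|_2^2+\|Q^*-q\|_2^2,
$$

which is minimal exactly when $q=Q^*$. □

### A.2. Proof for compactly supported responses

Write $\Delta=N-H$ and $\Delta_0=f_0-f$.

**Lemma A.1.** *Under the conditions of Theorem 3.1, $E\Delta(y,x)^2\le\varepsilon^2$ and $E\Delta_0(x)^2\le\varepsilon^2$ for all $y,x\in[0,1]$.*

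*Proof of Lemma A.1.* The quantity

$$
E[K(x,X)L(s,Y)]=\iint K(x,u)L(s,v)f_{Y,X}(v,u)\,dv\,du
$$

is an average of values $f_{Y,X}(v,u)$ with $|u-x|\le h$ and $|v-s|\le h_1$. It is thus within $\Lambda(h+h_1)$ of $f_{Y,X}(s,x)$. Integrating over $s\in[0,y]$ gives $|E\Delta(y,x)|\le\Lambda(h+h_1)$. By (3),

$$
\operatorname{Var}N(y,x)\le\frac4n\,E[K(x,X)^2]\le\frac{8\|\kappa_2\|_\infty\|f\|_\infty}{nh}.
$$

The same variance bound applies to $f_0(x)$. Its bias is at most $\Lambda h$, because $f=\int_0^1f_{Y,X}(y,\cdot)\,dy$ is $\Lambda$-Lipschitz. □

**Lemma A.2.** *Let $F,\hat F$ be distribution functions with quantile functions $Q,\hat Q$, where $F$ has a density that is at least $c>0$ on $[a,b]$. If $Q(t),\hat Q(t)\in[a,b]$ for all $t$ in an interval $T\subseteq(0,1)$, then*

$$
\int_T(\hat Q-Q)^2\,dt\le\frac1c\int_a^b(\hat F-F)^2\,dy.
$$

*Proof of Lemma A.2.* Let $S$ be the set of $(t,y)\in T\times[a,b]$ for which exactly one of $Q(t)\le y$ and $\hat Q(t)\le y$ holds. These inequalities are equivalent to $t\le F(y)$ and $t\le\hat F(y)$, respectively. Hence, for fixed $t$, the section of $S$ is the interval between $Q(t)$ and $\hat Q(t)$. For fixed $y$, it lies between $F(y)$ and $\hat F(y)$. Since $F(Q(t))=t$, we have $c|y-Q(t)|\le|F(y)-t|$ on $S$. Therefore

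$$
\int_T(\hat Q-Q)^2dt=2\iint_S|y-Q(t)|\,dy\,dt\le\frac2c\iint_S|F(y)-t|\,dt\,dy\le\frac1c\int_a^b(\hat F-F)^2dy.\qquad\square
$$

*Proof of Theorem 3.1.* By (2) and (4),

$$
\hat Q^*(t)-Q^*(t)=\int_0^1 f\,(\hat Q-Q)\,dx+\int_0^1\hat Q\,(\hat f-f)\,dx.
$$

Apply the Cauchy-Schwarz inequality and then Lemma A.2, for each $x$, to the first term. Use $0\le\hat Q\le1$ in the second. This gives

$$
d_{\mathcal W}^2(\hat\nu^*,\nu^*)\le\frac2c\int_0^1\!\!\int_0^1\{f\,(\hat F-F)\}^2\,dy\,dx+2\|\hat f-f\|_1^2. \tag{5}
$$

From $N(y,x)=\hat F(y,x)N(1,x)$ and $f_0=\hat f\int_0^1 f_0$ we get two instances of (1),

$$
f(x)\{\hat F(y,x)-F(y,x)\}=\Delta(y,x)-\hat F(y,x)\Delta(1,x),\qquad
\hat f-f=\Delta_0-\hat f\int_0^1\Delta_0. \tag{6}
$$

Since $0\le\hat F\le1$ and $\|\hat f\|_1=1$, it follows that

$$
|f\,(\hat F-F)|\le|\Delta(y,x)|+|\Delta(1,x)|,\qquad \|\hat f-f\|_1\le2\|\Delta_0\|_2.
$$

By Lemma A.1, each right side has second moment at most $4\varepsilon^2$. Taking expectations in (5) gives the bound $8\varepsilon^2/c+8\varepsilon^2$. For $h=n^{-1/3}$ one has $\varepsilon^2=O(h_1^2+n^{-2/3})$, and Markov's inequality yields the last assertion. □

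### A.3. Proof for responses with unbounded support

This subsection uses the Dvoretzky-Kiefer-Wolfowitz inequality (Massart, 1990): the empirical distribution function $G_n$ of $n$ i.i.d. variables with distribution function $G$ satisfies $P(\|G_n-G\|_\infty>s)\le2e^{-2ns^2}$ for $s>0$. In particular, empirical and true probabilities of intervals differ uniformly by $O_p(n^{-1/2})$. Let $Z$ have density $\kappa_1$ and be independent of the data.

**Lemma A.3.** *Under the conditions of Theorem 3.2, there is a constant $R$ such that, with probability tending to one, $|Q(t,x)|\le R$ and $|\hat Q(t,x)|\le R$ for all $x\in[0,1]$ and $t\in[\delta,1-\delta]$.*

*Proof of Lemma A.3.* By (S1) and Dini's theorem, $\tau(r)=\sup_xP(|Y|>r\mid X=x)\to0$ as $r\to\infty$. Choose $a>0$ and an interval $J\subset[0,1]$ of length $\ell>0$ such that $\kappa_2\ge a$ on $J\cup(-J)$. For each $x$, one of the intervals $x\pm hJ$ lies in $[0,1]$.

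Fix $r$. Apply the inequality above to the $X_i$, and also to the variables that equal $X_i$ when $|Y_i|>r$ and equal $2$ otherwise. As $n^{-1/2}=o(h)$, we obtain, uniformly in $x$,

$$
\frac1n\sum_i\kappa_2\Big(\frac{X_i-x}h\Big)\ge aM\ell h-o_p(h),
$$

$$
\frac1n\sum_i\kappa_2\Big(\frac{X_i-x}h\Big)1_{\{|Y_i|>r\}}\le2\|\kappa_2\|_\infty\|f\|_\infty\tau(r)h+o_p(h).
$$

Take $r$ so large that $\tau(r)<\delta$, $P(|Z|>r)<\delta/2$ and $2\|\kappa_2\|_\infty\|f\|_\infty\tau(r)<aM\ell\delta/2$. With probability tending to one, the second sum is then less than $\delta/2$ times the first for all $x$.

Given the data, $\hat F(\cdot,x)$ is the distribution function of $Y_I+h_1Z$, where the index $I$ is drawn independently of $Z$ with probabilities proportional to $\kappa_2((X_i-x)/h)$. On the above event, both $\hat F(\cdot,x)$ and $F(\cdot,x)$ thus assign mass less than $\delta$ to the complement of $[-2r,2r]$. The claim follows with $R=2r$. □

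*Proof of Theorem 3.2.* By (S2) and (S2'), $H=\partial F_{Y,X}/\partial x$ is Lipschitz in both arguments, and $f$ is Lipschitz. Moreover,

$$
EN(y,x)=\int_0^1K(x,u)\,E[H(y-h_1Z,u)]\,du.
$$

Hence $\Delta$ and $\Delta_0$ have means $O(h+h_1)$. Their variances are at most $E[K(x,X)^2]/n=O((nh)^{-1})$. Both second moments are therefore $O(h_1^2+n^{-2/3})$, uniformly in $y$ and $x$.

Let $c>0$ be the minimum of $f_{Y|X}$ on $[-R,R]\times[0,1]$. On the event of Lemma A.3, the derivation of (5), now with $T=[\delta,1-\delta]$, gives

$$
d^2_{\mathcal W_\delta}(\hat\nu^*,\nu^*)\le\frac2c\int_0^1\!\!\int_{-R}^R\{f\,(\hat F-F)\}^2\,dy\,dx+2R^2\|\hat f-f\|_1^2.
$$

The identities (6) hold with $\Delta_0(x)$ in place of $\Delta(1,x)$. The right side thus has expectation $O(h_1^2+n^{-2/3})$, and Markov's inequality completes the proof. □

### A.4. Proof for samples from the conditional densities

*Proof of Theorem 3.3.* Let $F_i,Q_i$ be the distribution and quantile functions of $f_i$, and put $\Delta_i=N_i-F_i$. Conditionally on $X_i$, the variance of $\Delta_i(y)$ is at most $4/m$ by (3). Its conditional mean is $\int_0^yb$, where

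$$
b(s)=\int_0^1L(s,v)f_i(v)\,dv-f_i(s).
$$

Since $|b|\le\Lambda h_1$, the two boundary strips of length $h_1$ contribute at most $2\Lambda h_1^2$ to this mean. On $[h_1,1-h_1]$ we have $b=B'$, where

$$
B(s)=\int\kappa_1(z)F_i(s+h_1z)\,dz-F_i(s).
$$

The symmetry of $\kappa_1$ and the Lipschitz property of $f_i$ give $|B|\le\Lambda h_1^2/2$. So the conditional mean is at most $3\Lambda h_1^2$ in absolute value, and $E\Delta_i(y)^2\le9\Lambda^2h_1^4+4/m$.

By (1), $\hat F_i(y)-F_i(y)=\Delta_i(y)-\hat F_i(y)\Delta_i(1)$. Lemma A.2 now yields

$$
E\|\hat Q_i-Q_i\|_2^2\le\frac4c\Big(9\Lambda^2h_1^4+\frac4m\Big).
$$

The $Q_i(t)$ are i.i.d. in $[0,1]$ with mean $Q^*(t)$, so $E\|n^{-1}\sum_iQ_i-Q^*\|_2^2\le1/(4n)$. The result follows from

$$
\|\hat Q^*-Q^*\|_2^2\le\frac2n\sum_{i=1}^n\|\hat Q_i-Q_i\|_2^2+2\Big\|\frac1n\sum_{i=1}^nQ_i-Q^*\Big\|_2^2.\qquad\square
$$
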